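\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\epsilon}

\title{Joint Maximum Likelihood Estimation of the Drift and the Fast Scale for Small Noise Multiscale Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a diffusion with noise of size $\sqrt\e$ whose drift oscillates on a spatial scale $\delta$. Spiliopoulos and Chronopoulou proved a central limit theorem for the maximum likelihood estimator when $\delta$ is known and the drift stays bounded as $\e\downarrow0$. We remove both restrictions. In all three regimes of interaction between $\e$ and $\delta$, the global maximizer of the likelihood in the drift parameter and in $\delta$ is asymptotically normal and efficient. For an unbounded drift there are three rates, $\sqrt\e$, $\delta/\sqrt\e$ and $\delta^3/\sqrt\e$, and no prior information on $\delta$ is needed. When the unbounded term is absent, we find the exact value of $\e\log(1/\delta)$ at which the result breaks down. The limit law is computed explicitly for the Langevin equation in a rough potential.
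\end{abstract}

\maketitle

\section{Introduction}

A particle in a rough energy landscape feels a smooth macroscopic force, a rapidly varying microscopic force and weak thermal noise. A standard model for such systems is the $d$-dimensional equation
\begin{equation}\label{eq:sde}
dX_t=\Big[\frac{\e}{\delta}b_\theta\Big(X_t,\frac{X_t}{\delta}\Big)+c_\theta\Big(X_t,\frac{X_t}{\delta}\Big)\Big]dt+\sqrt\e\,\sigma\Big(X_t,\frac{X_t}{\delta}\Big)dW_t,\qquad X_0=x_0,
\end{equation}
with coefficients that are periodic in the second variable. The path is observed on a fixed interval $[0,T]$, and $\delta=\delta(\e)\to0$ as $\e\downarrow0$. As in \cite{DS,SC}, we distinguish the cases
\[
\lim_{\e\downarrow0}\frac\e\delta=\begin{cases}\infty&\text{Regime 1},\\ \gamma\in(0,\infty)&\text{Regime 2},\\ 0&\text{Regime 3}.\end{cases}
\]

Spiliopoulos and Chronopoulou \cite[Theorem 5.2]{SC} proved that the maximum likelihood estimator (MLE) of $\theta$ is asymptotically normal at rate $\sqrt\e$, with convergent moments. Their theorem assumes that $\delta$ is known and that $b=0$ in Regime 1. It leaves two questions.
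\begin{enumerate}
\item What does the MLE do in Regime 1 with $b\neq0$, the case of a rough potential? In \cite{SC} the likelihood is replaced there by a pseudo likelihood, whose maximizer is inconsistent.
\item Can $\delta$ be estimated? This is asked in the introduction of \cite{SC} and left aside.
\end{enumerate}

Gailus and Spiliopoulos \cite{GS1} extended the theorem to noncompact slow--fast systems in which both components are observed and the slow drift has no term of order $\e/\delta$. In \cite{GS2} they allowed such a term, and obtained rate $\sqrt\e$ for contrast estimators based on discrete samples, without estimating $\delta$. For noise of order one, fitting the homogenized equation to multiscale data is studied in \cite{AGPSZ,PPS,PS}. Procedures for the scale parameter have been proposed through $p$-variations \cite{Pap} and, heuristically, through a Fourier peak \cite{BHKZ}. The closest rigorous results on our second question concern signals that are periodic in \emph{time}. See \cite{Bur,IK} for frequency estimation in white noise and its threshold effect, and \cite{Hol,HK} for a periodic signal in the drift of a diffusion. In \eqref{eq:sde} the phase $X_t/\delta$ is random, and its fluctuations can cover many periods.

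We answer both questions. Write $\theta=(\alpha,\beta)$, where $b$ depends only on $\alpha$. Under identifiability conditions, Theorem \ref{T:CLT} shows that the exact MLE of $(\alpha,\beta,\delta)$ is jointly asymptotically normal and locally asymptotically minimax, with the following rates.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
&$\alpha$&$\beta$&$\delta$\\\hline
Regime 1 with $b\ne0$&$\delta/\sqrt\e$&$\sqrt\e$&$\delta^3/\sqrt\e$\\
All other cases&$\sqrt\e$&$\sqrt\e$&$\delta^2\sqrt\e$\\\hline
\end{tabular}
\end{center}
If $b\ne0$, the likelihood is maximized over all $\delta\in(0,1]$, so the regime need not be known. If $b=0$, the range of the search must be limited. In Regime 1 the theorem then holds when $\e\log(1/\delta)$ stays below an explicit constant, and above that constant its conclusion fails for every estimator (Theorem \ref{T:converse}). The scale is estimated under the assumption $\sigma=\sigma(x)$. For known $\delta$ we allow general $\sigma(x,y)$.

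The main difficulty is to exclude all wrong scales $\delta'$ at once. The pair $(X/\delta,X/\delta')$ has a degenerate generator, which in general has many invariant measures. We use a one-sided averaging bound that needs no ergodicity and holds simultaneously for all $\delta'$.

Section \ref{S:prelim} contains the assumptions on the model, and Section \ref{S:MLE} defines the estimator. Section \ref{S:lik} studies the likelihood away from the true scale. Section \ref{S:CLT} proves the central limit theorem, and Section \ref{S:Lang} applies it to the Langevin equation. The lemmas are proved in the appendix.

\section{Preliminaries, notation and assumptions}\label{S:prelim}

After rescaling $\delta$ and $b$, we may take the period to be $2\pi$. Let $\Y=(\R/2\pi\mathbb Z)^d$, with uniform probability measure $dy$, and put
\[
a=\sigma\sigma^T,\qquad \omega=1/\delta,\qquad \rho=\e/\delta .
\]
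The \emph{singular case} is Regime 1 with $b\not\equiv0$. All other cases are \emph{regular}. In the singular case $\theta=(\alpha,\beta)$ and $b$ depends only on $\alpha$; either block may be empty.

\begin{condition}\label{C:reg}
\begin{enumerate}
\item $\Theta\subset\R^m$ is open, bounded and convex. The functions $b,c,\sigma$ are continuous on $\bar\Theta\times\R^d\times\Y$ and Lipschitz in $(x,y)$, uniformly in $\theta$. Moreover $b$, $\sigma$ and $\sigma^{-1}$ are bounded.
\item The derivatives of $b$ and $c$ in $\theta$ are continuous, and are Lipschitz in $\theta$ uniformly on compact sets. If $\delta$ is unknown, the same holds with $(\theta,y)$ in place of $\theta$, and $\sigma=\sigma(x)$.
\item In the singular case, the derivatives $\partial_x^j\partial_y^l$ of $b$ and $\sigma$ with $j\le2$, $l\le1$ are bounded and continuous.
\end{enumerate}
\end{condition}

When $\sigma=\sigma(x)$, the quadratic variation of the path gives $\e$ exactly, so we treat $\e$ as known. When $\sigma$ depends on $y$, the quadratic variation also depends on $\delta$, and in general there is no likelihood in $\delta$.

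The fast generators of the three regimes are
\[
\mathcal L^1=b_\theta\cdot\nabla_y+\tfrac12a:\nabla_y^2,\qquad
\mathcal L^2=(\gamma b_\theta+c_\theta)\cdot\nabla_y+\tfrac\gamma2a:\nabla_y^2,\qquad
\mathcal L^3=c_\theta\cdot\nabla_y .
\]
Let $\mu_\theta(dy;x)$ be the invariant probability measure of the relevant one, with $x$ frozen. It is unique in Regimes 1 and 2. The next condition is taken from \cite{SC}.

\begin{condition}\label{C:erg}
In the singular case, $\int b_\theta(x,y)\mu_\theta(dy;x)=0$ for all $\theta,x$. In Regime 3, $\mu_\theta(\cdot\,;x)$ is unique and is Lipschitz in $x$ for the Wasserstein distance.
\end{condition}

In the singular case, let $\chi_\theta$ solve $\mathcal L^1\chi_\theta=-b_\theta$ with $\int\chi_\theta\,dy=0$. In the regular case put $\chi_\theta=0$. Define
\[
\lambda_\theta=\begin{cases}(\mathrm{Id}+\nabla_y\chi_\theta)c_\theta&\text{Regimes 1, 3},\\ \gamma b_\theta+c_\theta&\text{Regime 2},\end{cases}
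\qquad
g_\theta=\begin{cases}b_\theta&\text{singular case},\\ \lambda_\theta&\text{regular case}.\end{cases}
\]
Thus $g_\theta$ is the leading part of the drift. For a function $F(x,y)$ we write $\bar F(x)=\int F(x,y)\mu_\theta(dy;x)$.

We use some standard consequences of Schauder theory and the Fredholm alternative on the torus; see \cite[Chapter 3]{BLP}. The corrector $\chi_\theta$ is $C^2$ in $(x,y)$, with bounds uniform in $\theta$, and $\nabla_y\chi_\theta$ is continuous in $(\theta,x,y)$. The field $\bar\lambda_\theta$ is locally Lipschitz and of linear growth. Also, by uniqueness, $\mu_\theta(\cdot\,;x)$ is weakly continuous in $(\theta,x)$. The limiting trajectory, and the average along it, are
\[
\dot{\bar X}_t=\bar\lambda_\theta(\bar X_t),\quad \bar X_0=x_0,\qquad\qquad \langle F\rangle=\int_0^T\bar F(\bar X_t)\,dt .
\]
We call $F$ \emph{null} if $\langle|F|^2\rangle=0$.

\section{Maximum likelihood estimation}\label{S:MLE}

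Let $f_{\theta,\omega}(x)=\e\omega\, b_\theta(x,\omega x)+c_\theta(x,\omega x)$. The log-likelihood is
\[
Z^\e(\theta',\omega')=\frac1\e\int_0^Tf_{\theta',\omega'}^Ta^{-1}\,dX_t-\frac1{2\e}\int_0^Tf_{\theta',\omega'}^Ta^{-1}f_{\theta',\omega'}\,dt ,
\]
with integrands evaluated along the path. We take its version that is continuous in the parameters. If $\delta$ is known, $\hat\theta$ is any measurable maximizer of $Z^\e(\cdot,\omega)$ on $\bar\Theta$. If $\delta$ is unknown, $(\hat\theta,\hat\omega)$ is any measurable maximizer on
\[
\bar\Theta\times[1,\infty)\quad\text{if }b\not\equiv0,\qquad\qquad \bar\Theta\times[1,\omega_{\max}]\quad\text{if }b\equiv0,
\]
and $\hat\delta=1/\hat\omega$. If no maximizer exists, we choose a fixed point of the set.

Fix $\theta\in\Theta$. Changing $\omega$ to $\omega+h$ shifts the fast variable by $hx$. For $\zeta=(\theta',h)$ we therefore write $b_\zeta(x,y)=b_{\theta'}(x,y+hx)$, and likewise $c_\zeta$ and $g_\zeta$. Put $\zeta_0=(\theta,0)$ and
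\begin{equation}\label{eq:fisher}
S_\zeta=\begin{cases}(\partial_\alpha b_\zeta,\ \partial_\beta c_\zeta,\ \partial_hb_\zeta)&\text{singular case},\\ \partial_\zeta g_\zeta&\text{regular case},\end{cases}
\qquad I(\theta)=\big\langle S_{\zeta_0}^Ta^{-1}S_{\zeta_0}\big\rangle .
\end{equation}
If $\delta$ is known, then here and below $h=0$ and the corresponding coordinate is deleted.

\begin{condition}\label{C:id}
\begin{enumerate}
\item The Fisher information $I(\theta)$ is positive definite.
\item In the regular case, $g_\zeta-g_{\zeta_0}$ is not null for $\zeta\in\bar\Theta\times\R$, $\zeta\ne\zeta_0$.
\item In the singular case, let $\zeta=(\alpha',\beta',h)\in\bar\Theta\times\R$, $\zeta\neq\zeta_0$. If $(\alpha',h)\ne(\alpha,0)$, then $b_\zeta-b_{\zeta_0}$ is not null. Otherwise $c_\zeta-c_{\zeta_0}+(\partial_{(\alpha,h)}b_{\zeta_0})v$ is not null for any vector $v$.
\end{enumerate}
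\end{condition}

A global condition of this kind is not listed in \cite[Theorem 5.2]{SC}, but it is needed there too, as the example $c_\theta=(\cos\theta,\sin\theta)$ shows.

To compare $\omega$ with an arbitrary frequency $\omega'\ge0$, we use the compact coordinates
\begin{equation}\label{eq:pi}
\pi_\e(\omega')=(s,p)=\Big(\frac{\e(\omega+\omega')}{1+\e(\omega+\omega')},\ \frac{\omega}{\omega+\omega'}\Big)\in[0,1]^2 .
\end{equation}
Let $\Pi\subset[0,1]^2$ be $\{s=1\}$, $\{sp=\gamma(1-s)\}$ or $\{sp=0\}$ in Regimes 1, 2 and 3 respectively. The point \eqref{eq:pi} satisfies $sp=\rho(1-s)$, so its distance from $\Pi$ tends to zero uniformly in $\omega'$. If $b\not\equiv0$, put $n(\omega')=1+\e(\omega+\omega')$ and
\[
\Delta^{s,p}_{\theta'}(x,y,y')=\big[s(1-p)b_{\theta'}+(1-s)c_{\theta'}\big](x,y')-\big[sp\,b_\theta+(1-s)c_\theta\big](x,y).
\]
If $b\equiv0$, put $n(\omega')=1$ and $\Delta^{s,p}_{\theta'}=c_{\theta'}(x,y')-c_\theta(x,y)$. In both cases
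\begin{equation}\label{eq:Delta}
f_{\theta',\omega'}(x)-f_{\theta,\omega}(x)=n(\omega')\,\Delta_{\theta'}^{\pi_\e(\omega')}(x,\omega x,\omega'x).
\end{equation}

The next two conditions are used only when $\delta$ is unknown. The first says that the trajectory crosses the oscillations, and that the true drift is not a dilated copy of a competing one.

\begin{condition}\label{C:scale}
\begin{enumerate}
\item $\mu_\theta(dy;x)\ge m_0\,dy$, with $m_0>0$ locally uniform in $x$. (This is automatic in Regimes 1 and 2.)
\item For some $t$, the function $(\dot{\bar X}_t\cdot\nabla_y)g_\theta(\bar X_t,\cdot)$ is not identically zero.
\item For each $\theta'\in\bar\Theta$ and $(s,p)\in\Pi$ with $p\ne\frac12$, there is a point $x=\bar X_t$ with the following property. For no $(y,y')$ does $\Delta^{s,p}_{\theta'}(x,y+pz,y'+(1-p)z)$ vanish for all $z\in\mathcal Z$. Here $\mathcal Z=\R^d$ if $s>0$. If $s=0$, then $\mathcal Z$ is the forward orbit of $\dot z=c_\theta(x,y+pz)$, $z_0=0$.
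\end{enumerate}
\end{condition}

\begin{remark}\label{R:period}
Say that a function has least period $2\pi$ if there is no $l\in(0,2\pi)$ for which it is $l$-periodic in every coordinate. In Regime 1, part (3) holds as soon as every $g_{\theta'}(x,\cdot)$ has least period $2\pi$ at one point $x$ of the trajectory. Indeed, suppose that $P'(y'+(1-p)z)=P(y+pz)$ for all $z$. If $0<p<1$, then $P$ has period $2\pi p/(1-p)$ and $P'$ has period $2\pi(1-p)/p$, and one of these is less than $2\pi$. If $p=0$ then $P'$ is constant, and if $p=1$ then $P$ is constant.

The same argument applies in Regime 2, and in Regime 3 when $d=1$ and $c_\theta(x,\cdot)$ has no zeros. There one asks for least period $2\pi$ of all convex combinations of $b_{\theta'}(x,\cdot)$ and $c_{\theta'}(x,\cdot)$, or of $c_{\theta'}(x,\cdot)$ alone if $b\equiv0$.
\end{remark}

\begin{condition}\label{C:range}
If $b\equiv0$, then $\omega_{\max}-\omega\to\infty$. Moreover $\e\log\omega_{\max}\to0$ in Regimes 2 and 3, while in Regime 1
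\[
\limsup_{\e\downarrow0}\e\log\omega_{\max}<\tfrac12E(\theta),\qquad E(\theta)=\big\langle(c_\theta-\bar c_\theta)^Ta^{-1}(c_\theta-\bar c_\theta)\big\rangle .
\]
\end{condition}

\section{Limiting Likelihood}\label{S:lik}

From now on Conditions \ref{C:reg} and \ref{C:erg} hold, and the data are generated by $(\theta_\e,\omega)$, where $\theta_\e\to\theta\in\Theta$. The objects $\bar X$, $\mu_\theta$, $\Delta$ and $\langle\cdot\rangle$ refer to the limit $\theta$. The letters $C,\kappa$ denote positive constants that do not depend on $\e$ and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $e^{-\kappa/\e}$ for all small $\e$.

Let $B$ be a closed ball containing the $1$-neighborhood of $\bar X([0,T])$. Let $\tau$ be the minimum of $T$ and the exit time of $X$ from $B$. Write $Y=\omega X$ and $Y'=\omega'X$. For vector fields $F,F'$, evaluated along the path, put
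\[
M(F)=\int_0^\tau\sigma^{-1}F\cdot dW,\qquad [F,F']=\int_0^\tau F^Ta^{-1}F'\,dt,\qquad [F]=[F,F].
\]
With $f=f_{\theta_\e,\omega}$ and $f'=f_{\theta',\omega'}$, we have on $\{\tau=T\}$
\begin{equation}\label{eq:LR}
Z^\e(\theta',\omega')-Z^\e(\theta_\e,\omega)=\e^{-1/2}M(f'-f)-\frac{[f'-f]}{2\e}.
\end{equation}

Two estimates are used repeatedly. Suppose that $H_t(v)$ is progressively measurable, bounded by $L$, and $L$-Lipschitz in a parameter $v$ that ranges over a bounded Euclidean set. The exponential martingale inequality shows that $\int_0^TH(v)\cdot dW$ has sub-Gaussian values and increments. Dudley's tail bound \cite[Theorem 8.1.6]{Ver} then gives
\begin{equation}\label{eq:chain}
\PP\Big[\sup_v\Big|\int_0^TH_t(v)\cdot dW_t\Big|>r\Big]\le Ce^{-\kappa r^2/L^2},\qquad r>0,
\end{equation}
where $C,\kappa$ depend only on $T$ and on the dimension and diameter of the set. Secondly, since $(1+\e j)^2/\e\ge1/\e+2j$,
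\begin{equation}\label{eq:sum}
\sum_{j\ge0}e^{-\kappa(1+\e j)^2/\e}\le Ce^{-\kappa/\e}.
\end{equation}

\subsection{Averaging with two frequencies}

For $(s,p)\in[0,1]^2$, define on $\Y^2$ the operators
\[
\mathcal D=p\nabla_y+(1-p)\nabla_{y'},\qquad \mathcal G^{s,p}_x=\big[sp\,b_\theta+(1-s)c_\theta\big](x,y)\cdot \mathcal D+\tfrac s2\,a(x,y):\mathcal D\mathcal D .
\]
Let $\mathcal M_x^{s,p}$ be the set of probability measures $\nu$ such that $\nu(\mathcal G_x^{s,p}\Phi)=0$ for all smooth $\Phi$. The operator $\mathcal G_x^{s,p}$ generates a diffusion with Lipschitz coefficients on a compact space. By Echeverr\'{\i}a's theorem \cite[Theorem 4.9.17]{EK}, $\mathcal M_x^{s,p}$ is the set of stationary laws of that diffusion.

Let $(s_*,\frac12)=\lim\pi_\e(\omega)$. In the variables $y$ and $\psi=y'-y$, the operator $\mathcal G_x^{s_*,1/2}$ is a positive multiple of $\mathcal L^i$ acting on $y$. Testing with products of a function of $y$ and a function of $\psi$, and using the uniqueness of $\mu_\theta$, we see that
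\begin{equation}\label{eq:product}
\text{every }\nu\in\mathcal M_x^{s_*,1/2}\text{ has the form }\mu_\theta(dy;x)\otimes\varpi(d\psi).
\end{equation}

\begin{lemma}\label{L:avg}
Let $(s,p)\in[0,1]^2$. Let $F$ be continuous on $[0,T]\times B\times\Y^2$, with $\nu(F(t,x,\cdot))\ge0$ for all $t,x$ and all $\nu\in\mathcal M_x^{s,p}$. For each $\eta>0$ there is a neighborhood $\mathcal U$ of $(s,p)$ such that, w.o.p.,
\[
\int_0^\tau F(t,X_t,Y_t,Y'_t)\,dt\ge-\eta\qquad\text{for all }\omega'\ge0\text{ with }\pi_\e(\omega')\in\mathcal U .
\]
\end{lemma}

\begin{lemma}\label{L:LLN}
Let $\eta>0$ and let $\mathcal F\subset C(B\times\Y)$ be relatively compact. Then w.o.p.\ $\tau=T$, $\sup_t|X_t-\bar X_t|\le\eta$, and $|\int_0^TF(X_t,Y_t)dt-\langle F\rangle|\le\eta$ for all $F\in\mathcal F$.
\end{lemma}

\begin{lemma}\label{L:osc}
Let $\varphi:[0,T]\to\mathbb C$ be continuous and let $\eta>0$.
\begin{enumerate}
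\item Assume Condition \ref{C:scale}(1). Let $k\in\mathbb Z^d$ satisfy $k\cdot\dot{\bar X}_t\ne0$ on the support of $\varphi$. There are $R,\eta_0>0$ such that, w.o.p., $|\int_0^T\varphi(t)e^{ihk\cdot X_t}dt|\le\eta$ for all $h$ with $R\le|h|\le\eta_0\omega$.
\item Assume $b\equiv0$ and $\sigma=\sigma(x)$. There is $K'$ such that, w.o.p., $|\int_0^T\varphi(t)e^{iv\cdot X_t}dt|\le\eta$ for all $v\in\R^d$ with $|v|\ge K'/\e$.
\end{enumerate}
\end{lemma}

Lemma \ref{L:LLN} is an exponential form of the law of large numbers in \cite{DS,SC}. All three lemmas are proved in the appendix.

\subsection{The likelihood at wrong frequencies}

In this subsection $\delta$ is unknown.

\begin{proposition}\label{P:sep}
Under Condition \ref{C:scale} there are $R,\kappa>0$ such that, w.o.p.,
\[
[f_{\theta',\omega'}-f_{\theta_\e,\omega}]\ge\kappa\,n(\omega')^2\qquad\text{for all }\theta'\in\bar\Theta\text{ and }\omega'\ge1\text{ with }|\omega'-\omega|\ge R .
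\]
\end{proposition}

\begin{proof}
By \eqref{eq:Delta}, the boundedness of $a$ and $\theta_\e\to\theta$, it suffices to bound
\[
\mathcal J=\int_0^T\big|\Delta_{\theta'}^{\pi_\e(\omega')}(X_t,Y_t,Y_t')\big|^2dt
\]
below by a positive constant. Put $h=\omega'-\omega$.

\emph{Step 1: $R\le|h|\le\eta_0\omega$.} For $k\in\mathbb Z^d$ let $\hat g_{\theta'}(x)=\int g_{\theta'}(x,y)e^{-ik\cdot y}dy$. By Condition \ref{C:scale}(2) we can choose $k$ and a continuous $\varphi:[0,T]\to[0,1]$ such that $k\cdot\dot{\bar X}_t\neq0$ on the support of $\varphi$ and $e_0=\int_0^T\varphi(t)|\hat g_\theta(\bar X_t)|^2dt>0$.

Fix $\theta'$. By \eqref{eq:product}, Condition \ref{C:scale}(1) and Bessel's inequality, the function
\[
F=|g_{\theta'}(x,y')-g_\theta(x,y)|^2-m_0\varphi(t)\big|\hat g_{\theta'}(x)e^{ik\cdot(y'-y)}-\hat g_\theta(x)\big|^2
\]
satisfies the hypothesis of Lemma \ref{L:avg} at $(s_*,\frac12)$. If $\eta_0$ and $\e$ are small and $|h|\le\eta_0\omega$, then $\pi_\e(\omega+h)$ lies in any prescribed neighborhood of that point. Since $Y'-Y=hX$, Lemmas \ref{L:avg} and \ref{L:LLN} give, w.o.p.\ for all such $h$,
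\[
\int_0^T|g_{\theta'}(X,Y')-g_\theta(X,Y)|^2dt\ge\tfrac34m_0e_0-2m_0\Big|\int_0^T\varphi(t)\,(\hat g_\theta^{\,*}\hat g_{\theta'})(\bar X_t)\,e^{ihk\cdot X_t}dt\Big|,
\]
where $*$ is the conjugate transpose. By Lemma \ref{L:osc}(1), the right side is at least $m_0e_0/2$ for $R\le|h|\le\eta_0\omega$, if $R$ is large and $\eta_0$ is small.

This lower bound does not depend on $\theta'$. A finite net of $\bar\Theta$ therefore gives the bound $m_0e_0/4$ for all $\theta'$, with common $R$ and $\eta_0$. Finally, $\Delta^{s_*,1/2}_{\theta'}$ is a fixed positive multiple of $g_{\theta'}(x,y')-g_\theta(x,y)$, and $\Delta$ is continuous in $(s,p)$. After decreasing $\eta_0$ once more, we get $\mathcal J\ge\kappa$.

\emph{Step 2: $|h|\ge\eta_0\omega$.} Now the second coordinate of $\pi_\e(\omega')$ differs from $\frac12$ by at least some $\eta_1>0$. Fix $(\theta',s,p)$ in the compact set $\mathcal K=\bar\Theta\times(\Pi\cap\{|p-\frac12|\ge\eta_1\})$, and write $\Delta=\Delta_{\theta'}^{s,p}$. Let $x$ be the point given by Condition \ref{C:scale}(3).

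The diffusion generated by $\mathcal G_x^{s,p}$ and started at $(y,y')$ is $(y+pz_r,\,y'+(1-p)z_r)$, where
\[
dz_r=\big[sp\,b_\theta+(1-s)c_\theta\big](x,y+pz_r)\,dr+\sqrt s\,\sigma(x)\,dW_r,\qquad z_0=0 .
\]
It is a Feller process, so it does not leave the support of a stationary law. If $s>0$, then $z_1$ has full support in $\R^d$ by Girsanov's theorem. Hence the support of any $\nu\in\mathcal M_x^{s,p}$ contains, with $(y,y')$, all the points $(y+pz,y'+(1-p)z)$, $z\in\mathcal Z$. Condition \ref{C:scale}(3) gives $\nu(|\Delta(x,\cdot)|^2)>0$.

The set of pairs $(x',\nu)$ with $x'\in B$ and $\nu\in\mathcal M_{x'}^{s,p}$ is compact. So there is a continuous $\varphi_1\ge0$ on $B$, with $\varphi_1(x)>0$, such that $\nu(|\Delta(x',\cdot)|^2)\ge\varphi_1(x')$ for all such pairs. Apply Lemma \ref{L:avg} to $|\Delta|^2-\varphi_1$, and use Lemma \ref{L:LLN} and the continuity of $\Delta^{s,p}_{\theta'}$ in its parameters. We find that, w.o.p.,
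\[
\mathcal J\ge\tfrac12\int_0^T\varphi_1(\bar X_t)\,dt>0
\]
whenever the parameters in $\mathcal J$ lie in a certain neighborhood of $(\theta',s,p)$. Finitely many of these neighborhoods cover $\mathcal K$. For small $\e$ they also cover all the points $(\theta',\pi_\e(\omega'))$ considered in this step.
\end{proof}

\begin{theorem}\label{T:loc}
Assume Conditions \ref{C:scale} and \ref{C:range}, and let $R$ be as in Proposition \ref{P:sep}. Then, w.o.p., $Z^\e(\theta',\omega')<Z^\e(\theta_\e,\omega)$ for all $(\theta',\omega')$ in the search set with $|\omega'-\omega|\ge R$.
\end{theorem}

\begin{proof}
On the cell $\bar\Theta\times[j,j+1]$ and for $x\in B$, the difference $f'-f$ is bounded and Lipschitz in $(\theta',\omega')$, with constant $Cn(j)$. On the event of Proposition \ref{P:sep}, the right side of \eqref{eq:LR} can be nonnegative only if $M(f'-f)\ge\kappa n(j)^2/(2\sqrt\e)$. By \eqref{eq:chain}, this happens somewhere in the cell with probability at most $Ce^{-\kappa n(j)^2/\e}$.

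If $b\not\equiv0$, we sum over all $j$ by \eqref{eq:sum} and are done. If $b\equiv0$, we can sum over any deterministic collection of $e^{o(1/\e)}$ cells. This settles Regimes 2 and 3.

It remains to treat Regime 1 with $b\equiv0$, where $\mu_\theta=dy$. Write $E=E(\theta)$ and choose $\eta>0$ with $\limsup\e\log\omega_{\max}<E/2-4\eta$. Put $\tilde f=f-\bar c_\theta$ and $\tilde f'=f'-\bar c_\theta$. The right side of \eqref{eq:LR} equals
\begin{equation}\label{eq:dec}
\Lambda(\theta',\omega')+\frac{[\tilde f',\tilde f]}\e-\frac{[\tilde f]}{2\e}-\frac{M(\tilde f)}{\sqrt\e},\qquad\text{where}\quad \Lambda(\theta',\omega')=\frac{M(\tilde f')}{\sqrt\e}-\frac{[\tilde f']}{2\e}.
\end{equation}
By Lemma \ref{L:LLN} and \eqref{eq:chain}, w.o.p.\ $[\tilde f]\ge E-\eta$ and $|M(\tilde f)|\le\eta/\sqrt\e$.

In $[\tilde f',\tilde f]$, replace $\theta_\e$ by $\theta$, the slow argument $X_t$ by $\bar X_t$, and $\theta'$ by a point of a finite net. Then replace the periodic functions by Fej\'er sums. W.o.p.\ the total error is at most $\eta/2$, for all $(\theta',\omega')$. Since $c_\theta-\bar c_\theta$ has mean zero, what remains is a sum of integrals
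\[
\int_0^T\varphi(t)e^{i(\omega k+\omega'k')\cdot X_t}dt,\qquad 0<|k|\le K,\quad|k'|\le K,
\]
with $K$ fixed and $\varphi$ in a fixed finite family. By Lemma \ref{L:osc}(2) there is $K'$ such that, w.o.p., $|[\tilde f',\tilde f]|\le\eta$ unless $|\omega k+\omega'k'|<K'/\e$ for one of these pairs. Call such $\omega'$ \emph{resonant}. Because $\e\omega\to\infty$, a resonance requires $k'\ne0$, and then it confines $\omega'$ to an interval of length $2K'/\e$. The resonant frequencies thus occupy $O(1/\e)$ cells, which the first part of the proof handles.

To bound $\Lambda$, cover the search set by at most $C\omega_{\max}\e^{-m-1}$ subsets of diameter at most $\e$, and pick a point in each. At each chosen point $\EE e^\Lambda\le1$, so
\[
\PP\big[\Lambda\ge(E/2-4\eta)/\e\big]\le e^{-(E/2-4\eta)/\e}.
\]
On each subset, $[\tilde f']/(2\e)$ varies by $O(1)$. After rescaling the subset to unit size, \eqref{eq:chain} applies to the increments of $M(\tilde f')$ with $L=C\e$. So $\e^{-1/2}M(\tilde f')$ varies by more than $\eta/(2\e)$ with probability at most $Ce^{-\kappa/\e^3}$. A union bound gives $\sup\Lambda\le(E/2-3\eta)/\e$ w.o.p. For nonresonant $\omega'$, the quantity \eqref{eq:dec} is then at most $-\eta/(2\e)$.
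\end{proof}

\subsection{Sharpness of the threshold}

The constant $E(\theta)/2$ in Condition \ref{C:range} cannot be increased, even if $\theta$ is known and $\delta$ is known within a factor of two. The constant plays the role of the capacity of a Gaussian channel, as in the white noise problems of \cite{Bur,IK}. The proof is the usual strong converse argument of information theory.

\begin{theorem}\label{T:converse}
Let $b\equiv0$, $\sigma=\sigma(x)$ and $\liminf\e\log(1/\delta)>E(\theta)/2$. There is $\kappa>0$ such that, for any estimators $\tilde\omega$,
\[
\lim_{\e\downarrow0}\ \inf_{\omega'\in[\omega,2\omega]}\PP_{\theta,\omega'}\big[|\tilde\omega-\omega'|\le e^{\kappa/\e}\big]=0 .
\]
\end{theorem}

\begin{proof}
The hypothesis forces Regime 1. Let $\bar\PP$ be the law of the diffusion with drift $\bar c_\theta$ and the same noise, and let $L_{\omega'}=d\PP_{\theta,\omega'}/d\bar\PP$. Under $\PP_{\theta,\omega'}$, on $\{\tau=T\}$,
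\[
\e\log L_{\omega'}=\sqrt\e\,M(f_{\theta,\omega'}-\bar c_\theta)+\tfrac12[f_{\theta,\omega'}-\bar c_\theta].
\]
By Lemma \ref{L:LLN} this tends to $E/2$ in probability for every choice of $\omega'(\e)\in[\omega,2\omega]$, and hence uniformly on that interval.

Choose $\kappa$ with $\liminf\e\log\omega>E/2+3\kappa$. Take $J=\lfloor\omega e^{-\kappa/\e}/3\rfloor$ points $\omega_j\in[\omega,2\omega]$ spaced $3e^{\kappa/\e}$ apart. The events $A_j=\{|\tilde\omega-\omega_j|\le e^{\kappa/\e}\}$ are disjoint. Therefore
\[
\frac1J\sum_j\PP_{\theta,\omega_j}[A_j]\le\max_j\PP_{\theta,\omega_j}\big[L_{\omega_j}>e^{(E/2+\kappa)/\e}\big]+\frac{e^{(E/2+\kappa)/\e}}{J}\sum_j\bar\PP[A_j]\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Central Limit Theorem for all three regimes}\label{S:CLT}

In the regular case let $\phi_\e=\sqrt\e\,\mathrm{Id}$. In the singular case let $\phi_\e$ be diagonal, with entries $\delta/\sqrt\e$ for $\alpha$ and $h$, and $\sqrt\e$ for $\beta$. The normalized error is
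\[
U_\e=\phi_\e^{-1}\Big(\hat\theta-\theta_\e,\ \frac{\delta-\hat\delta}{\delta^2}\Big),
\]
with the last coordinate deleted if $\delta$ is known.

\begin{theorem}\label{T:CLT}
Consider any of the three regimes, and let $\theta_\e\to\theta\in\Theta$. Assume Conditions \ref{C:reg}, \ref{C:erg} and \ref{C:id}. If $\delta$ is unknown, assume also Conditions \ref{C:scale} and \ref{C:range}. Let $U\sim N(0,I(\theta)^{-1})$. The following hold under $\PP_{\theta_\e,\omega}$.
\begin{enumerate}
\item $U_\e\Rightarrow U$. Moreover $2(\sup Z^\e-Z^\e(\theta_\e,\omega))$ converges to the chi-square law with $\dim U$ degrees of freedom.
\item For small $\e$ and all $r>0$, we have $\PP[|U_\e|>r]\le Ce^{-\kappa r^2}+e^{-\kappa/\e}$. All moments of $U_\e$ converge to those of $U$ if $\e\log(1/\delta)\to0$. In the regular case with $\delta$ known, they converge without this restriction.
\item The model is locally asymptotically normal at $(\theta_\e,\omega)$, with rate $\phi_\e$ and information $I(\theta)$. Put $\vartheta_u=(\theta_\e,\omega)+\phi_\e u$. For any estimators $\tilde\vartheta$ and any bounded continuous bowl-shaped loss $w$,
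\[
\lim_{K\to\infty}\liminf_{\e\downarrow0}\sup_{|u|\le K}\EE_{\vartheta_u}w\big(\phi_\e^{-1}(\tilde\vartheta-\vartheta_u)\big)\ge\EE w(U),
\]
and the MLE attains equality.
\end{enumerate}
\end{theorem}

Since $\theta_\e\to\theta$ is arbitrary and $I$ is continuous, the convergence is uniform on compact sets on which the conditions hold. The regular case with $\delta$ known is \cite[Theorem 5.2]{SC}. The chi-square limit gives confidence regions that do not refer to the regime.

The proof rests on an exact quadratic form of the likelihood. Let $\Xi=\bar\Theta\times[-R,R]$, with $R$ from Theorem \ref{T:loc}, and let $\zeta_\e=(\theta_\e,0)$. For $\zeta=(\theta',h)\in\Xi$ we have
\[
f_{\theta',\omega+h}(x)=F^\e_\zeta(x,\omega x),\qquad F_\zeta^\e=(\rho+\e h)b_\zeta+c_\zeta .
\]
Put $S^\e_\zeta=\e^{-1/2}(\partial_\zeta F_\zeta^\e)\phi_\e$. In the singular case, this divides the $\alpha$ and $h$ columns of $\partial_\zeta F^\e_\zeta$ by $\rho$. In all cases, Condition \ref{C:reg} shows that on $\Xi\times B\times\Y$ the matrices $S^\e_\zeta$ are bounded and Lipschitz in $\zeta$, uniformly in $\e$, and converge uniformly to $S_\zeta$. Hence
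\[
\Gamma_\zeta^\e=\int_0^1S^\e_{\zeta_\e+r(\zeta-\zeta_\e)}\,dr\quad\text{converges uniformly to}\quad\Gamma_\zeta=\int_0^1S_{\zeta_0+r(\zeta-\zeta_0)}\,dr .
\]
With $u=\phi_\e^{-1}(\zeta-\zeta_\e)$ we have $F^\e_\zeta-F^\e_{\zeta_\e}=\sqrt\e\,\Gamma^\e_\zeta u$. So \eqref{eq:LR} becomes
\begin{equation}\label{eq:quad}
Z^\e(\theta',\omega+h)-Z^\e(\theta_\e,\omega)=u\cdot N^\e_\zeta-\tfrac12u^TJ_\zeta^\e u,
\end{equation}
where
\[
N_\zeta^\e=\int_0^\tau(\sigma^{-1}\Gamma_\zeta^\e)^T(X_t,Y_t)\,dW_t,\qquad J^\e_\zeta=\int_0^\tau\big((\Gamma^\e_\zeta)^Ta^{-1}\Gamma_\zeta^\e\big)(X_t,Y_t)\,dt .
\]
Let $J_\zeta=\langle\Gamma_\zeta^Ta^{-1}\Gamma_\zeta\rangle$. This matrix may be singular, but not in the direction that matters.

\begin{lemma}\label{L:coer}
Under Condition \ref{C:id} there is $\kappa_0>0$ such that, for small $\e$ and all $\zeta\in\Xi$, the vector $u=\phi_\e^{-1}(\zeta-\zeta_\e)$ satisfies $u^TJ_\zeta u\ge\kappa_0|u|^2$.
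\end{lemma}

The proof is in the appendix.

\begin{proof}[Proof of Theorem \ref{T:CLT}]
By Lemma \ref{L:LLN}, for every $\eta>0$ we have $\sup_\Xi|J_\zeta^\e-J_\zeta|\le\eta$ w.o.p. Let $\Omega_\e$ be the event that $\tau=T$, that this bound holds with $\eta=\kappa_0/2$ and, if $\delta$ is unknown, that the conclusion of Theorem \ref{T:loc} holds. Then $\Omega_\e$ holds w.o.p. On $\Omega_\e$ the maximum of the likelihood is attained, and $\hat\zeta=(\hat\theta,\hat\omega-\omega)\in\Xi$. Put $\hat u=\phi_\e^{-1}(\hat\zeta-\zeta_\e)$.

The expression \eqref{eq:quad} is nonnegative at $\hat\zeta$. By Lemma \ref{L:coer},
\begin{equation}\label{eq:tight}
|\hat u|\le\frac4{\kappa_0}\sup_{\zeta\in\Xi}|N_\zeta^\e|\qquad\text{on }\Omega_\e .
\end{equation}
By \eqref{eq:chain}, the right side has sub-Gaussian tails, uniformly in $\e$. Also $(\delta-\hat\delta)/\delta^2=(\hat\omega-\omega)\,\omega/\hat\omega$, so $|U_\e-\hat u|\le C\delta|\hat u|$ on $\Omega_\e$. This proves the tail bound in (2).

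Next fix $K$ and let $\zeta=\zeta_\e+\phi_\e u$ with $|u|\le K$. Apply \eqref{eq:chain} in the parameter $u$, with $L=O(|\phi_\e|)$. It shows that $N^\e_\zeta-N^\e_{\zeta_\e}\to0$ in probability, uniformly in $u$. In the same sense $J_\zeta^\e\to J_{\zeta_0}=I(\theta)$. Thus, uniformly in $|u|\le K$,
\begin{equation}\label{eq:LAN}
Z^\e(\vartheta_u)-Z^\e(\vartheta_0)=u\cdot N^\e_{\zeta_\e}-\tfrac12u^TI(\theta)u+o_\PP(1).
\end{equation}
The bracket of $N_{\zeta_\e}^\e$ tends to $I(\theta)$ in probability. By the central limit theorem for stochastic integrals \cite[Lemma 1.8]{Kut}, $N^\e_{\zeta_\e}\Rightarrow N(0,I(\theta))$. This is local asymptotic normality.

Let $u^*=I(\theta)^{-1}N^\e_{\zeta_\e}$. Both $\hat u$ and $u^*$ are tight, and $\vartheta_{u^*}$ belongs to the search set with probability tending to one. Comparing \eqref{eq:LAN} at $\hat u$ and at $u^*$ gives
\[
(\hat u-u^*)^TI(\theta)(\hat u-u^*)\le o_\PP(1).
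\]
Hence $U_\e=u^*+o_\PP(1)$. Twice the maximal log-likelihood ratio equals $(u^*)^TI(\theta)u^*+o_\PP(1)$. This proves (1).

By \eqref{eq:tight}, every power of $|U_\e|1_{\Omega_\e}$ is uniformly integrable. Off $\Omega_\e$ we use the bound $|U_\e|\le C\e^{-1/2}\delta^{-3}$, which is $e^{o(1/\e)}$ when $\e\log(1/\delta)\to0$. In the regular case with $\delta$ known we use $|U_\e|\le C\e^{-1/2}$. Since $\PP[\Omega_\e^c]\le e^{-\kappa/\e}$, this completes (2).

The inequality in (3) is the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW}, applied to \eqref{eq:LAN}. For bounded $u_\e$, the parameters $\vartheta_{u_\e}$ satisfy the hypotheses of the theorem, with the same regime, the same limit $\theta$ and equivalent rates. So $\phi_\e^{-1}((\hat\theta,\hat\omega)-\vartheta_{u_\e})\Rightarrow U$ under $\PP_{\vartheta_{u_\e}}$, which gives equality for the MLE.
\end{proof}

\begin{remark}
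In the singular case, the condition $\e\log(1/\delta)\to0$ for the moments cannot be weakened in general. Take $d=1$, $x_0=0$, $T=2$, $c=\sigma=1$, $\delta$ known, and $b_\alpha=\alpha\varphi(x)\sin y$ with $\alpha\in(1,2)$. Here $\varphi\in C_b^\infty$ vanishes on $(-\infty,1]$ and is positive elsewhere. The trajectory passes $1$ at time $1$, and the theorem applies.

All the laws agree on the event $\{\max_tX_t\le1\}$, which has probability at least $e^{-C/\e}$. So, at one of any two given values of $\alpha$, the normalized $q$-th moment of any estimator is at least $\kappa_qe^{-C/\e}(\sqrt\e/\delta)^q$. If $\limsup\e\log(1/\delta)>0$, this is unbounded for large $q$.
\end{remark}

\section{First Order Langevin Equation}\label{S:Lang}

We return to the example of \cite[Section 6]{SC}, in dimension one and in Regime 1:
\[
dX_t=-\Big[\frac\e\delta Q'\Big(\frac{X_t}\delta\Big)+\theta V'(X_t)\Big]dt+\sqrt{2D\e}\,dW_t .
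\]
Here $\mu(dy)$ is proportional to $e^{-Q/D}dy$, and
\[
\dot{\bar X}=-\theta V'(\bar X)\Big/\Big(\int e^{-Q/D}dy\int e^{Q/D}dy\Big).
\]
Put $m_j=\int(Q'')^jd\mu$ for $j=1,2$.

\begin{corollary}
Let $Q\in C^3$ have least period $2\pi$. Let $V'$ be Lipschitz with $V'(x_0)\ne0$, and let $\Theta\subset(0,\infty)$ be a bounded open interval. The maximizer of the likelihood over $(\theta,\delta)\in\bar\Theta\times(0,1]$ satisfies
\[
\Big(\frac{\hat\theta-\theta}{\sqrt\e},\ \frac{\sqrt\e\,(\delta-\hat\delta)}{\delta^3}\Big)\Rightarrow N(0,I^{-1}),\qquad
I=\frac1{2D}\int_0^T\begin{pmatrix}V'(\bar X_t)^2&m_1\bar X_tV'(\bar X_t)\\ m_1\bar X_tV'(\bar X_t)&m_2\bar X_t^2\end{pmatrix}dt,
\]
and it is efficient.
\end{corollary}

\begin{proof}
This is the singular case with $\beta=\theta$ and no $\alpha$, and $S_{\zeta_0}=-(V'(x),\,xQ''(y))$. Conditions \ref{C:reg} and \ref{C:erg} are clear. The trajectory has nonzero initial velocity, so it covers an interval.

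Integration in $dy$ shows that $v_1V'(x)+v_2xQ''(y)$ is null only if $v_1=0$, and then $v_2=0$. Also, $Q'(y+hx)=Q'(y)$ for all $y$ and all $x$ in an interval forces $h=0$. These two facts give Condition \ref{C:id}. Condition \ref{C:scale}(2) holds at $t=0$. Condition \ref{C:scale}(3) follows from Remark \ref{R:period}, because $Q'$ has least period $2\pi$. Theorem \ref{T:CLT} now applies.
\end{proof}

Integration by parts gives $m_1=D^{-1}\int(Q')^2d\mu>0$. So not knowing $\delta$ can have a cost, although $\delta$ is estimated much faster than $\theta$. For $V(x)=x^2/2$ and $\delta$ known, the asymptotic variance of $\hat\theta$ is $2D/\int_0^T\bar X_t^2dt$. For $\delta$ unknown, it is multiplied by $m_2/(m_2-m_1^2)>1$. For the potential $Q=\cos y+\sin y$ used in \cite{SC}, this factor is
\[
\frac{1-A/z}{1-A/z-A^2},\qquad z=\frac{\sqrt2}D,\qquad A=\frac{\mathrm I_1(z)}{\mathrm I_0(z)},
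\]
where $\mathrm I_0,\mathrm I_1$ are modified Bessel functions. At $D=1/2$ it is about $8.5$.

\section{Conclusions}

The exact likelihood gives asymptotically normal and efficient estimators in every regime, including the one with an unbounded drift, and it also recovers the fast scale. When $b=0$, the scale can be recovered at the stated rate below the threshold $\e\log(1/\delta)=E(\theta)/2$ and not above it. We have not treated the threshold value itself, or discrete observations.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{L:avg}]
We construct a test function by the standard duality between invariant measures and approximate correctors. Fix $\eta'>0$ and $(t,x)$. Suppose that the affine set $\{F(t,x,\cdot)+\eta'+\mathcal G_x^{s,p}\Phi:\Phi\in C^\infty(\Y^2)\}$ contains no strictly positive function. The Hahn--Banach theorem then separates it from the open cone of such functions. This gives a probability measure $\nu$ with $\nu(\mathcal G_x^{s,p}\Phi)=0$ for all $\Phi$ and $\nu(F)+\eta'\le0$, contrary to the hypothesis.

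So some $\Phi$ satisfies $F+\mathcal G_x^{s,p}\Phi>-\eta'$ at $(t,x)$, and hence near $(t,x)$. The operator does not differentiate in $(t,x)$. A partition of unity therefore gives a smooth $\Phi(t,x,y,y')$ with
\begin{equation}\label{eq:sub}
F+\mathcal G^{s,p}_x\Phi\ge-\eta'\qquad\text{on }[0,T]\times B\times\Y^2 .
\end{equation}

Let $N=\omega+\omega'$. Let $\mathcal G^\e$ and $\mathcal D^\e$ be the operators $\mathcal G$ and $\mathcal D$ with parameters $\theta_\e$ and $\pi_\e(\omega')$. Apply It\^o's formula to $\Phi(t,X_t,\omega X_t,\omega'X_t)$ and divide by $N(1+\e N)$. Uniformly in $\omega'\ge0$,
\[
\int_0^\tau\mathcal G^\e\Phi\,dt=O(1/N)-\frac{\sqrt\e}{1+\e N}\int_0^\tau\big(\mathcal D^\e\Phi+N^{-1}\nabla_x\Phi\big)\cdot\sigma\,dW .
\]
The last integrand is bounded and Lipschitz in $\omega'$, uniformly in $\e$, because $X_t\in B$ and $N\ge\omega\ge1$. By \eqref{eq:chain}, the last term exceeds $\eta'$ in modulus for some $\omega'\in[j,j+1]$ with probability at most $Ce^{-\kappa(1+\e j)^2/\e}$. By \eqref{eq:sum}, w.o.p.\ $|\int_0^\tau\mathcal G^\e\Phi\,dt|\le2\eta'$ for all $\omega'\ge0$.

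If $\mathcal U$ and $\e$ are small and $\pi_\e(\omega')\in\mathcal U$, then $|\mathcal G^\e\Phi-\mathcal G^{s,p}_x\Phi|\le\eta'$. With \eqref{eq:sub}, this gives $\int_0^\tau F\,dt\ge-2(T+1)\eta'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:LLN}]
Let $F\in C(B\times\Y)$ and $\varphi\in C[0,T]$. By \eqref{eq:product}, Lemma \ref{L:avg} applies to $\pm\varphi(t)(F-\bar F)$ with $\omega'=\omega$. Finitely many functions $\varphi$ approximate all the indicators $1_{[0,t]}$ in $L^1$. So for each $\eta'>0$, w.o.p.,
\begin{equation}\label{eq:erg}
\sup_{t\le\tau}\Big|\int_0^t\big(F(X_r,Y_r)-\bar F(X_r)\big)dr\Big|\le\eta' .
\end{equation}

Put $\tilde X=X+\delta\chi_{\theta_\e}(X,Y)$ and $\Sigma=(\mathrm{Id}+\nabla_y\chi_\theta)\sigma$. Up to time $\tau$,
\begin{equation}\label{eq:corr}
d\tilde X=\big(\lambda_\theta(X,Y)+o(1)\big)dt+\sqrt\e\,\big(\Sigma(X,Y)+o(1)\big)dW,
\end{equation}
where the $o(1)$ terms are bounded by deterministic constants that tend to zero. In the regular case this is \eqref{eq:sde}. In the singular case it follows from It\^o's formula: the terms of order $\rho$ cancel by the cell equation, and the drift terms with $x$-derivatives of $\chi$ are $O(\e+\delta)$.

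By the exponential martingale inequality, the martingale part of \eqref{eq:corr} stays below $\eta'$ w.o.p. Apply \eqref{eq:erg} to $\lambda_\theta$. Gronwall's inequality gives $\sup_{t\le\tau}|X_t-\bar X_t|\le C\eta'$ w.o.p., and for small $\eta'$ this forces $\tau=T$. The last assertion follows from \eqref{eq:erg}, the continuity of $\bar F$ and a finite net of $\mathcal F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:osc}]
(1) We may assume $k\ne0$. Put $H=|h|+\e h^2$ and $q=(h/H,\e h^2/H)$. The vector $q$ lies in the compact set $\mathcal Q=\{|q_1|+q_2=1,\ q_2\ge0\}$. Let
\[
A_q=iq_1\,k\cdot\lambda_\theta-\tfrac12q_2|\Sigma^Tk|^2,\qquad e_t=e^{ihk\cdot\tilde X_t}.
\]
For a fixed $\xi\in C^1[0,T]$, apply It\^o's formula to $\xi(t)e_t$, use \eqref{eq:corr} and divide by $H$. For $|h|\ge R$,
\[
\Big|\int_0^\tau\xi\,e_tA_q(X,Y)\,dt\Big|\le\frac CR+o(1)+\frac{\sqrt\e}{1+\e|h|}\Big|\int_0^\tau\xi\,e_t\,k\cdot(\Sigma+o(1))\,dW\Big| .
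\]
The last integrand is bounded and Lipschitz in $h$. By \eqref{eq:chain} and \eqref{eq:sum}, w.o.p.\ the last term is below any given $\eta'>0$ for all $h$.

Now let $|h|\le\eta_0\omega$ with $\eta_0<1$, and put $\omega'=\omega+h$. Replacing $e_t$ by $e^{ihk\cdot X_t}=e^{ik\cdot(Y'_t-Y_t)}$ costs $O(\eta_0)$. By \eqref{eq:product}, the function $\xi(t)e^{ik\cdot(y'-y)}(A_q-\bar A_q)$ has integral zero under every $\nu\in\mathcal M_x^{s_*,1/2}$. Apply Lemma \ref{L:avg} to its real and imaginary parts, with both signs; by linearity, $q=(1,0)$ and $q=(0,1)$ suffice. Together with Lemma \ref{L:LLN}, this shows that for $R$ large and $\eta_0$ small, w.o.p.,
\begin{equation}\label{eq:osc}
\Big|\int_0^T\xi(t)\bar A_q(\bar X_t)e^{ihk\cdot X_t}dt\Big|\le\frac\eta2\qquad\text{for all }R\le|h|\le\eta_0\omega .
\end{equation}

The imaginary part of $\bar A_q(\bar X_t)$ is $q_1k\cdot\dot{\bar X}_t$. Its real part is negative if $q_2>0$, because $k+\nabla_y(k\cdot\chi_\theta)$ has $dy$-mean $k\ne0$ and $\mu_\theta\ge m_0dy$. Hence $|\bar A_q(\bar X_t)|$ is bounded below for $q\in\mathcal Q$ and $t$ in the support of $\varphi$. The functions $\varphi/\bar A_q(\bar X_\cdot)$, extended by zero, thus form a compact subset of $C[0,T]$. Approximate them uniformly by finitely many $\xi\in C^1$, and apply \eqref{eq:osc} to each.

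(2) Let $v_0=v/|v|$ and $\xi\in C^1[0,T]$. Apply It\^o's formula to $\xi(t)e^{iv\cdot X_t}$ and divide by $\e|v|^2/2$. The drift is bounded on $B$, so for $|v|\ge K'/\e$,
\[
\Big|\int_0^\tau\xi\,v_0^Ta(X_t)v_0\,e^{iv\cdot X_t}dt\Big|\le\frac C{K'}+\frac2{\sqrt\e\,|v|}\Big|\int_0^\tau\xi\,e^{iv\cdot X_t}v_0\cdot\sigma\,dW\Big| .
\]
By \eqref{eq:chain}, the last term exceeds $\eta'$ somewhere in the unit cube around $v$ with probability at most $Ce^{-\kappa\e|v|^2}\le Ce^{-\kappa K'|v|}$. The sum of these bounds over the lattice cubes that meet $\{|v|\ge K'/\e\}$ is exponentially small in $1/\e$. Replace $a(X_t)$ by $a(\bar X_t)$, using Lemma \ref{L:LLN}. Then approximate the compact family $\varphi/(v_0^Ta(\bar X_\cdot)v_0)$ by finitely many $\xi$, as in (1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:coer}]
Suppose the claim fails. Then there are $\e_n\to0$ and $\zeta_n\to\zeta$ in $\Xi$ such that the corresponding vectors $u_n$ are nonzero, $u_n/|u_n|\to v$, and $\Gamma_\zeta v$ is null. If $\zeta=\zeta_0$, this contradicts Condition \ref{C:id}(1). So let $\zeta\ne\zeta_0$.

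In the regular case, $v$ is a nonzero multiple of $\zeta-\zeta_0$. Then $\Gamma_\zeta v$ is a nonzero multiple of $g_\zeta-g_{\zeta_0}$, contrary to Condition \ref{C:id}(2).

In the singular case write $\zeta=(\alpha',\beta',h)$. Suppose first that $(\alpha',h)\neq(\alpha,0)$. Since $\delta/\sqrt\e=o(\sqrt\e)$, the vector $v$ is a nonzero multiple of $(\alpha'-\alpha,0,h)$. Because $b$ does not depend on $\beta$, $\Gamma_\zeta v$ is then a nonzero multiple of $b_\zeta-b_{\zeta_0}$. This contradicts Condition \ref{C:id}(3).

Finally, suppose that $(\alpha',h)=(\alpha,0)$ and $\beta'\ne\beta$. The $\beta$-component of $v$ is $r(\beta'-\beta)$ for some $r\ge0$. If $v'$ denotes the remaining components, then
\[
\Gamma_\zeta v=(\partial_{(\alpha,h)}b_{\zeta_0})v'+r\,(c_\zeta-c_{\zeta_0}).
\]
For $r=0$ this contradicts Condition \ref{C:id}(1), and for $r>0$ it contradicts Condition \ref{C:id}(3).
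\end{proof}

\end{document}
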